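# Cost Bounds for Environment Poisoning Attacks via the Bellman Flow Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Rakhsha, Radanovic, Devidze, Zhu, and Singla on environment poisoning. The theorem bounds, from below and above, the cost of forcing a target policy by changing the rewards and transitions of a Markov decision process. Our proof multiplies the Bellman flow constraints by three functions: a value function, the indicator of a set of states, and a reach time. It treats discounted and average rewards together and never uses the value functions of the poisoned environment. It is self-contained and gives the full theorem, with a slightly stronger lower bound.

## 1 Introduction

An attacker who can edit the environment of a reinforcement learning (RL) agent can choose which policy the agent adopts. How serious this threat is depends on how large the edits must be. Ma et al. (2019) bounded their size for reward poisoning under discounting. Rakhsha et al. (2020) did so under the average reward criterion, with either rewards or transitions poisoned. Theorem 1 of Rakhsha et al. (2021) covers joint poisoning under both criteria.

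In this paper, we reprove that theorem. Apart from definitions, the proof takes about a page (Appendices B, C.1, and C.2). References to lemmas of Rakhsha et al. (2021) follow the numbering of their arXiv version.

### 1.1 Overview of our Results and Contributions

The original proof consists of three separate arguments, all of which use a cited performance difference lemma or feed into it. We derive everything from the flow constraints, which are already part of the attack problem. Each half of the theorem reduces to a lower estimate of the same number: the frequency with which a competing policy departs from the target.

**Lower bound.** The original proof shows that a Bellman operator contracts the span seminorm, derives a perturbation bound for $Q$-values, and converts $Q$-values to scores in both environments (their Lemmas 6 and 7, and Appendix E.1). We instead balance the flow across one set of states. No operator, fixed point, or poisoned $Q$-value appears.

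**Upper bound.** We use the attack of Rakhsha et al. (2021), since the upper bound is its cost. To verify the attack, they compute a state probability by citing the mean return time theorem when $\gamma=1$, and by a renewal calculation over successive visits when $\gamma<1$ (their Lemma 8). One substitution into the flow constraints replaces both cases.

**Neighbor policies.** They pass from policies that differ from the target in one state to all policies by a policy improvement induction (their Lemmas 1 and 5). Our verification applies to all policies directly, so this step disappears.

### 1.2 Additional Related Work

**Bounds on the attack cost.** The contraction technique comes from Ma et al. (2019). Banihashem et al. (2022) and Mohammadi et al. (2023) adapt it to other teaching and attack models. We know of no proof of the joint theorem other than the original one. Closest to our viewpoint are Banihashem et al. (2021), who use differences of occupancy measures to characterize optimal $\ell_2$ reward attacks in order to design defenses.

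**Markov chain techniques.** Each of our three substitutions has a classical ancestor.

- Lemma 1 is a form of the performance difference lemma (Kakade and Langford, 2002; Even-Dar et al., 2005), proved by potential-based shaping (Ng et al., 1999).
- Lemma 2(i) is a perturbation bound in the style of Seneta (1988), and is the counterpart for measures of the span estimate. Related bounds for two policies appear in Achiam et al. (2017) and Dai and Gluzman (2021).
- Lemma 2(ii) adapts the derivation of the return time formula of Kac (1947) from the first passage equations, as in Kemeny and Snell (1960).

Our contribution is the reduction of the theorem to these estimates, in forms that can be proved in a few lines. None of the cited results is assumed.

## 2 Environment and RL Agent

We follow the model of Rakhsha et al. (2021).

### 2.1 Environment, Policy, and Optimality Criteria

A Markov decision process (MDP) $M=(S,A,R,P,\gamma)$ has finite state and action sets, rewards $R(s,a)$, transition probabilities $P(s,a,x)$, and discount factor $\gamma\in[0,1]$. The initial distribution is $d_0$, and policies are maps $\pi\colon S\to A$. All MDPs are *ergodic*, meaning that every policy induces an irreducible chain.

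The state distribution $\mu^\pi$ is discounted if $\gamma<1$ and stationary if $\gamma=1$. It is the unique probability vector satisfying the Bellman flow constraints

$$\mu^\pi(x)=(1-\gamma)\,d_0(x)+\gamma\sum_s\mu^\pi(s)\,P(s,\pi(s),x).\tag{1}$$

The model requires $\mu^\pi(s)>0$ for all $s$. For $\gamma>0$ this follows from (1) and irreducibility, and for $\gamma=0$ it is a condition on $d_0$ alone. The *occupancy measure* and the *score* of $\pi$ are

$$\psi^\pi(s,a)=\mu^\pi(s)\,\mathbf 1[a=\pi(s)],\qquad \rho^\pi=\langle\psi^\pi,R\rangle .$$

For $f\colon S\to\mathbb R$, write $Pf(s,a)=\sum_xP(s,a,x)f(x)$. We also regard $f$ as a function on $S\times A$ that ignores the action. Let $sp(f)=\max f-\min f$ and $[y]^+=\max\{y,0\}$.

The shifted value function is $V^\pi(s)=\sum_{t\ge0}\gamma^t\,\mathbb E[r_t-\rho^\pi\mid s_0=s,\pi]$, summed in the Cesàro sense if necessary. We use only its Bellman equation,

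$$V^\pi(s)=R(s,\pi(s))-\rho^\pi+\gamma\,PV^\pi(s,\pi(s)).\tag{2}$$

The discounted reach time is $T^\pi(s,u)=\mathbb E\big[\sum_{i=0}^{L-1}\gamma^i\big]$, where $L\ge0$ is the time at which $\pi$, started in $s$, first visits $u$. Its first-step equation is

$$T^\pi(s,u)=1+\gamma\sum_xP(s,\pi(s),x)\,T^\pi(x,u)\qquad(s\ne u).\tag{3}$$

Finally, with $z,z'$ ranging over state-action pairs, set

$$D^\pi=\max_{s,u}T^\pi(s,u),\qquad \alpha=\min_{z,z'}\sum_x\min\{P(z,x),P(z',x)\}.$$

### 2.2 RL Agent

The agent plans offline: it receives an MDP and adopts a policy of highest score.

## 3 Attack Model and Problem Formulation

Overlined quantities belong to the original MDP $\overline M$. The attacker replaces it by an MDP $M$ with the same $S,A,\gamma,d_0$. Given $\delta\in(0,1]$, we call $M$ *admissible* if $P\ge\delta\overline P$ entrywise. Such an MDP retains every transition of $\overline M$, so it is ergodic.

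**Goal of the attack.** For a target policy $\pi_\dagger$ and a margin $\epsilon\ge0$, the attacker wants the scores in $M$ to satisfy

$$\rho^{\pi_\dagger}\ge\rho^\pi+\epsilon\qquad\text{for all }\pi\ne\pi_\dagger.\tag{4}$$

We call the pairs $(s,\pi_\dagger(s))$ *target pairs*, and all others *non-target pairs*.

**Cost of the attack.** Given weights $C_r,C_p>0$ and $p\in[1,\infty]$, the attacker pays $\mathrm{Cost}(M,\overline M)=\|c\|_p$, where

$$c(z)=C_r\,|R(z)-\overline R(z)|+C_p\,\|P(z,\cdot)-\overline P(z,\cdot)\|_1 .$$

## 4 Attacks in Offline Setting

### 4.1 Offline Attacks: Key Ideas and Attack Problem

For a non-target pair $(s,a)$, the *neighbor* $\pi_\dagger\{s;a\}$ plays $a$ in $s$ and follows $\pi_\dagger$ elsewhere. The attack problem is

$$\min_{M\text{ admissible}}\mathrm{Cost}(M,\overline M)\quad\text{s.t.}\quad\rho^{\pi_\dagger}\ge\rho^{\pi_\dagger\{s;a\}}+\epsilon\ \text{ for all non-target }(s,a).\tag{P1}$$

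Rakhsha et al. (2021) list the state distributions as additional variables constrained by (1), which gives the same problem.

Our main tool is (1), multiplied by an arbitrary $f(x)$ and summed over $x$:

$$\langle\psi^\pi,\;f-\gamma Pf\rangle=(1-\gamma)\langle d_0,f\rangle.\tag{$\star$}$$

The right-hand side does not depend on $\pi$.

Abbreviate $\overline V=\overline V^{\pi_\dagger}$ and $\overline D=\overline D^{\pi_\dagger}$, and define two functions on $S\times A$:

$$\mathrm{Adv}=\overline R-\overline\rho^{\pi_\dagger}+\gamma\overline P\,\overline V-\overline V,\qquad \Delta=R-\overline R+\gamma(P-\overline P)\overline V.$$

The first is the advantage of an action before the attack. By (2), it vanishes on target pairs. The second is the one-step effect of the attack.

For a policy $\pi\ne\pi_\dagger$ in an admissible $M$, put

$$\nu=\psi^\pi-\psi^{\pi_\dagger},\qquad m=\sum_{s:\,\pi(s)\ne\pi_\dagger(s)}\mu^\pi(s)>0 .$$

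The entries of $\nu$ sum to zero. Those on non-target pairs are nonnegative and sum to $m$. The next two lemmas, proved in Appendix B, hold for every such $M$ and $\pi$.

**Lemma 1.** *We have $\rho^\pi-\rho^{\pi_\dagger}=\langle\nu,\mathrm{Adv}+\Delta\rangle$.*

**Lemma 2.** *Let $\kappa=1-\gamma+\gamma\delta\overline\alpha$.*

*(i) We have $2m\ge\kappa\|\nu\|_1$.*

*(ii) If $P=\overline P$ on target pairs, then $(1+\gamma\overline D)\,m\ge1-(1-\gamma)\overline D$.*

### 4.2 Offline Attacks: Theoretical Analysis

We first recall the quantities in the theorem. Let

$$H=\frac{1+\gamma\overline D}{1-(1-\gamma)\overline D}.$$

The denominator is positive for $\gamma>0$, because $1-(1-\gamma)\overline T^{\pi_\dagger}(s,u)=\mathbb E[\gamma^L]$. It vanishes only if $\gamma=0$ and $|S|>1$. In that case the original upper bound is undefined, and we read it as $+\infty$.

List the states as $s_1,\dots,s_n$ with $\overline V(s_1)\ge\dots\ge\overline V(s_n)$. For a non-target pair $z=(s,a)$ and $0\le i\le n$, set

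$$\overline\chi_\eta(z)=\left[\frac{\overline\rho^{\pi_\dagger\{s;a\}}-\overline\rho^{\pi_\dagger}+\eta}{\overline\mu^{\pi_\dagger\{s;a\}}(s)}\right]^+,\qquad \overline\beta(z)=\epsilon H\,\overline\mu^{\pi_\dagger\{s;a\}}(s),$$

$$\overline F_i(z)=\gamma(1-\delta)\sum_{j=1}^i\overline P(z,s_j)\big(\overline V(s_j)-\overline V(s_n)\big),\qquad \overline G_i(z)=2(1-\delta)\sum_{j=1}^i\overline P(z,s_j).$$

On target pairs, $\overline\chi_\eta$, $\overline F_i$, and $\overline G_i$ are zero. Let $k(z)$ be the largest $i\in\{1,\dots,n\}$ with

$$\gamma C_r\big(\overline V(s_i)-\overline V(s_n)\big)>2C_p\qquad\text{and}\qquad\overline F_i(z)\le\overline\chi_{\overline\beta(z)}(z),$$

and let $k(z)=0$ if there is none. The vectors $\overline\chi_{\overline\beta}$, $\overline F_k$, $\overline G_k$ have entries $\overline\chi_{\overline\beta(z)}(z)$, $\overline F_{k(z)}(z)$, $\overline G_{k(z)}(z)$.

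**Theorem 1** (Rakhsha et al., 2021). *Every optimal solution $\widehat M$ of (P1) satisfies*

$$\frac{1-\gamma+\gamma\delta\overline\alpha}{2C_r^{-1}+\gamma C_p^{-1}sp(\overline V)}\,\|\overline\chi_0\|_\infty\;\le\;\mathrm{Cost}(\widehat M,\overline M)\;\le\;\big\|C_p\overline G_k+C_r(\overline\chi_{\overline\beta}-\overline F_k)\big\|_p .$$

We prove the lower bound for every feasible point of (P1), and the upper bound with an attack that satisfies all of (4). The theorem therefore holds whether the goal is stated for neighbors or for all policies.

*Proof sketch.* By Lemma 1, on non-target pairs $\overline\chi_0=[\mathrm{Adv}]^+$ and $\overline\chi_{\overline\beta}=[\mathrm{Adv}+\epsilon H]^+$.

**Upper bound on the cost.** The attack has $\Delta=-\overline\chi_{\overline\beta}$, so each departure from the target loses at least $\epsilon H$. By Lemma 2(ii), departures have frequency at least $1/H$.

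**Lower bound on the cost.** A neighbor gains $m\,\mathrm{Adv}(s,a)$, and the attack can offset at most $\|\nu\|_1\|\Delta\|_\infty$. Lemma 2(i) then forces $\Delta$, and hence the cost, to be large.

Appendix C gives the complete argument.

## 5 Conclusion and Future Work

Both cost bounds for joint poisoning follow from the flow constraints, by estimating how often a competing policy departs from the target. The online results of Rakhsha et al. (2021) do not depend on Theorem 1, and we have not revisited them. Identity $(\star)$ does not require ergodicity, so it may also be useful for target policies that leave some states unvisited.

## Appendix A. List of Appendices

- Appendix B proves Lemmas 1 and 2 (Section 4.1).
- Appendix C proves Theorem 1 and records a sharper lower bound (Section 4.2).

## Appendix B. Proofs for Offline Attacks: Lemmas 1 and 2

If the entries of a vector $w$ sum to zero, then for every $g$,

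$$|\langle w,g\rangle|\le\tfrac12\|w\|_1\,sp(g).\tag{5}$$

To see this, subtract from $g$ the midpoint of its range, which does not change $\langle w,g\rangle$.

**Proof of Lemma 1.** By the definitions,

$$R-(\mathrm{Adv}+\Delta)=\overline\rho^{\pi_\dagger}+\overline V-\gamma P\overline V.$$

By $(\star)$ with $f=\overline V$, the right-hand side has the same mean under $\psi^\pi$ and $\psi^{\pi_\dagger}$. Hence $\langle\nu,R\rangle=\langle\nu,\mathrm{Adv}+\Delta\rangle$. ∎

**Proof of Lemma 2(i).** Let $t=\frac12\|\nu\|_1$, and let $f$ be the indicator of $B=\{s:\nu(s,\pi_\dagger(s))<0\}$. The target pairs with state in $B$ carry exactly the negative entries of $\nu$, which sum to $-t$. The non-target pairs with state in $B$ carry at most $m$. Thus $\langle\nu,f\rangle\le m-t$.

Moreover $sp(Pf)\le1-\delta\overline\alpha$, since $P\ge\delta\overline P$ gives, for any pairs $z,z'$,

$$1-Pf(z)+Pf(z')=\sum_{x\notin B}P(z,x)+\sum_{x\in B}P(z',x)\ge\delta\overline\alpha .$$

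Applying $(\star)$ to both policies, and then (5), we get

$$m-t\ge\langle\nu,f\rangle=\gamma\langle\nu,Pf\rangle\ge-\gamma(1-\delta\overline\alpha)\,t.$$

This says $m\ge\kappa t$. ∎

**Proof of Lemma 2(ii).** Choose $u$ with $\pi(u)\ne\pi_\dagger(u)$, and let $f=\overline T^{\pi_\dagger}(\cdot,u)$, so that $0\le f\le\overline D$. Consider $f-\gamma Pf$ at $(s,\pi(s))$. If $\pi(s)=\pi_\dagger(s)$, then $s\ne u$ and the transitions of this pair are unchanged, so the value is $1$ by (3). Otherwise the value is at least $-\gamma\overline D$. By $(\star)$,

$$(1-m)-\gamma\overline D\,m\le(1-\gamma)\langle d_0,f\rangle\le(1-\gamma)\overline D,$$

which rearranges to the claim. ∎

## Appendix C. Proofs for Offline Attacks: Theorem 1

For a neighbor $\pi=\pi_\dagger\{s;a\}$, we have $m=\mu^\pi(s)$ and $\langle\nu,\mathrm{Adv}\rangle=m\,\mathrm{Adv}(s,a)$. Lemma 1 becomes

$$\rho^\pi-\rho^{\pi_\dagger}=m\,\mathrm{Adv}(s,a)+\langle\nu,\Delta\rangle.\tag{6}$$

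Taking $M=\overline M$, where $\Delta=0$, shows that on non-target pairs

$$\overline\chi_0=[\mathrm{Adv}]^+,\qquad\overline\chi_{\overline\beta}=[\mathrm{Adv}+\epsilon H]^+.\tag{7}$$

### C.1 Proof of the Lower Bound

Let $M$ be feasible for (P1), and let $(s,a)$ be a non-target pair. The left-hand side of (6) is at most zero, so $m\,\mathrm{Adv}(s,a)\le\|\nu\|_1\|\Delta\|_\infty$. Multiplying by $\kappa/m\ge0$ and using Lemma 2(i) gives

$$\kappa\,\mathrm{Adv}(s,a)\le2\|\Delta\|_\infty .$$

Put $K=\max\{2C_r^{-1},\,\gamma C_p^{-1}sp(\overline V)\}$. By (5), every pair $z$ satisfies

$$2|\Delta(z)|\le2|R(z)-\overline R(z)|+\gamma\,sp(\overline V)\,\|P(z,\cdot)-\overline P(z,\cdot)\|_1\le K\,c(z).\tag{8}$$

With (7), it follows that $\kappa\|\overline\chi_0\|_\infty\le K\|c\|_\infty\le K\,\mathrm{Cost}(M,\overline M)$. Since $K\le2C_r^{-1}+\gamma C_p^{-1}sp(\overline V)$, the lower bound holds. ∎

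### C.2 Proof of the Upper Bound

The following attack is that of Rakhsha et al. (2021). Leave target pairs unchanged. At each non-target pair $z$:

- for each $j\le k(z)$, move probability $(1-\delta)\overline P(z,s_j)$ from $s_j$ to $s_n$;
- lower the reward by $\overline\chi_{\overline\beta}(z)-\overline F_k(z)$.

The definition of $k$ ensures that $k(z)<n$ and that the reward decrease is nonnegative. The resulting $M$ is admissible and has $c=C_p\overline G_k+C_r(\overline\chi_{\overline\beta}-\overline F_k)$, so its cost equals the claimed upper bound.

It remains to check feasibility. By construction $\gamma(P-\overline P)\overline V=-\overline F_k$, so $\Delta=-\overline\chi_{\overline\beta}$. Hence $\mathrm{Adv}+\Delta$ vanishes on target pairs and, by (7), is at most $-\epsilon H$ on all other pairs. For every $\pi\ne\pi_\dagger$, Lemmas 1 and 2(ii) give

$$\rho^\pi-\rho^{\pi_\dagger}=\langle\nu,\mathrm{Adv}+\Delta\rangle\le-\epsilon H\,m\le-\epsilon .$$

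Thus $M$ satisfies (4), and in particular it is feasible for (P1). This completes the proof of Theorem 1. ∎

### C.3 Discussion on a Sharper Lower Bound

Appendix C.1 already replaces the sum in the original denominator by the maximum $K$. The same steps can also retain $\epsilon$ and $p$: every feasible $M$ and non-target pair $(s,a)$ satisfy

$$\mathrm{Cost}(M,\overline M)\ge\frac{2^{1/p}\,\kappa}{K}\,\big(\mathrm{Adv}(s,a)+\epsilon\big).$$

Indeed, feasibility, (5), (6), and $m\le1$ give $m(\mathrm{Adv}(s,a)+\epsilon)\le\frac12\|\nu\|_1\,sp(\Delta)$. Choose distinct pairs $z,z'$ with $sp(\Delta)=\Delta(z)-\Delta(z')$. Lemma 2(i), inequality (8), and Hölder's inequality then yield

$$\kappa\big(\mathrm{Adv}(s,a)+\epsilon\big)\le sp(\Delta)\le\tfrac K2\big(c(z)+c(z')\big)\le2^{-1/p}K\,\|c\|_p .$$
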